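\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\val}{\operatorname{val}}
\newcommand{\loss}{\operatorname{loss}}

\title{Greedy play in Gold Grabbing: a complete characterization and an exact solution on cographs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gold Grabbing Game, two players take turns deleting a non-cut vertex of a connected weighted graph, and each keeps the weight of the vertices that he or she deletes. Brand\~ao, Coelho da Silva and Nascimento proved that the greedy strategy is optimal on the complete split graphs $CS_{(2,n)}$ and asked which graphs have this property. We answer their question: the greedy strategy is optimal on a connected graph, for all weights, if and only if the graph is complete multipartite. The positive direction comes from an exact solution of the game on all connected cographs, which gives a closed formula for the value and an optimal strategy that departs from greedy play in only one situation. Among connected graphs with at least five vertices, cographs are precisely those on which the greedy moves of the player who moves last are always optimal. For an arbitrary connected graph, we show that the worst combined loss of the two players from playing greedily, divided by the range of the weights, lies between $(s-1)/2$ and $s$, where $s$ is the largest number of cut vertices of a connected induced subgraph.
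\end{abstract}

\section{Introduction}

The \emph{Gold Grabbing Game} is played by Alice and Bob on a connected graph $G$ whose vertices carry weights. Alice starts, and the players alternate. A move deletes one vertex, subject to the remaining graph being connected, and adds the weight of that vertex to the mover's total. Play continues until no vertex is left, and each player wants his or her total to be as large as possible.

The game on paths appears in the puzzle book of \citet{winkler}. \citet{micek} showed that Alice can collect a quarter of the weight of any tree of even order. \citet{seacrest} raised this to one half and conjectured the same bound for connected bipartite graphs of even order. Cases of the conjecture were proved by \citet{egawa} and \citet{boriboon}. The relation between Alice's ability to secure half of the weight and forbidden induced subgraphs was studied by \citet{eoh}, \citet{doki} and \citet{hollom}. On general graphs the game is PSPACE-complete \citep{cibulka}.

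Most of this work asks who wins. Less is known about the exact value of the game and the moves that attain it. \citet{bermond} compute optimal play for a directed variant on disjoint unions of directed paths. For the undirected game, attention has gone to the \emph{greedy strategy}, which always takes a heaviest available vertex. \citet{brandao25} showed that it is optimal on complete graphs and studied it as a winning strategy on complete bipartite graphs.

The work closest to ours is that of \citet{source}. Let $CS_{(p,q)}$ be the complete split graph, in which a clique of size $p$ is completely joined to an independent set of size $q$. They proved that the greedy strategy is optimal when $p\le 2$, and gave a split graph on which it fails. They then posed three problems: the case $p\ge3$, for which they announced preliminary results; threshold graphs, on which they expected the strategy to be optimal; and a characterization of the graphs on which it is optimal.

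In this work we settle all three problems. We prove that the greedy strategy is optimal on a connected graph, for all weights, exactly when the graph is \emph{complete multipartite} (Theorem~\ref{thm:main}). This class contains every $CS_{(p,q)}$, but it does not contain every connected threshold graph. The positive direction follows from a solution of the game on the much larger class of connected \emph{cographs}, which does contain them. There we give a closed formula for the value and an explicit optimal strategy for both players (Theorem~\ref{thm:value}). Cographs are the natural limit of this solution: a connected graph with at least five vertices is a cograph exactly when, for all weights, every greedy move of the player who moves last is optimal (Theorem~\ref{thm:cograph}). Finally, on every connected graph we determine the worst-case cost of greedy play, relative to the range of the weights, up to a factor of two and an additive constant (Theorem~\ref{thm:gap}).

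The paper is organized as follows. Section~\ref{sec:prelim} fixes the terminology and introduces a running example. Section~\ref{sec:greedy} constructs the counterexamples, solves the game on cographs, derives the characterizations and then treats arbitrary graphs. Section~\ref{sec:conclusion} closes with some questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite simple connected graph with $n\ge1$ vertices, and $w$ assigns a non-negative integer to each vertex. Lemma~\ref{lem:ties} below shows that our characterizations are unchanged if the weights must be positive or distinct.

A \emph{position} is a connected induced subgraph $H$ of $G$, or the empty graph. A vertex of $H$ is \emph{feasible} if it is not a cut vertex of $H$. A \emph{play} is an ordering of $V$ in which each vertex is feasible once the earlier ones are deleted. Its \emph{outcome} is Alice's total minus Bob's. As in \citet{source}, who follow \citet{egawa}, the \emph{value} of a position is given by $\val(\emptyset)=0$ and
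\begin{equation}\label{eq:val}
\val(H)=\max\{\,w(v)-\val(H-v) : v \text{ is feasible in } H\,\}.
\end{equation}
A move is \emph{optimal} if it attains this maximum. Equivalently, it maximizes the total that the mover can guarantee in $H$. The \emph{optimal totals} of Alice and Bob are $(w(V)+\val(G))/2$ and $(w(V)-\val(G))/2$. A player who makes only optimal moves collects at least his or her optimal total.

It is convenient to name the players by parity. \emph{Odd} is the player who moves in positions of odd order, and therefore takes the last vertex. \emph{Even} is the other player. Thus Alice is Even when $n$ is even, and Odd otherwise. These are Players $-1$ and $-2$ in \citet{boriboon}.

A move is \emph{greedy} if it takes a feasible vertex of maximum weight, and a play is greedy if all its moves are. The greedy strategy is \emph{optimal for a player} on $G$ if, for every $w$, all moves of that player in every greedy play are optimal. It is \emph{optimal on $G$} if it is optimal for both players. This last notion is the one studied by \citet{source}.

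\subsection{Cographs and Complete Multipartite Graphs}

A \emph{cograph} is a graph with no induced path $P_4$ on four vertices. A graph is \emph{complete multipartite} if its vertices can be partitioned into independent sets with all edges present between different sets. Equivalently, it has no induced $K_1+K_2$, that is, no edge together with a third vertex adjacent to neither end. Since $P_4$ contains an induced $K_1+K_2$, complete multipartite graphs are cographs. Both classes are closed under taking induced subgraphs. The \emph{threshold graphs} are the split graphs that are cographs \citep{chvatal}.

Figure~\ref{fig:example} shows a threshold graph that is not complete multipartite. Its greedy play is $[\ell,c,i_1,i_2,b,i_3]$, with outcome $25-17=8$. We will see that its value is $12$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[v/.style={draw,circle,minimum size=8mm,inner sep=0pt},thick]
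\node[v,fill=gray!30,label=above:{$12$}] (c) at (-1.2,0) {$c$};
\node[v,fill=gray!30,label=above:{$7$}] (b) at (1.2,0) {$b$};
\node[v,label=above:{$10$}] (l) at (-3.6,0) {$\ell$};
\node[v,label=below:{$8$}] (i1) at (-2.4,-1.9) {$i_1$};
\node[v,label=below:{$4$}] (i2) at (0,-1.9) {$i_2$};
\node[v,label=below:{$1$}] (i3) at (2.4,-1.9) {$i_3$};
\draw (l)--(c) (c)--(b) (c)--(i1) (c)--(i2) (c)--(i3) (b)--(i1) (b)--(i2) (b)--(i3);
\end{tikzpicture}
\caption{A weighted cograph, obtained from $CS_{(2,3)}$ by attaching a leaf.}
\label{fig:example}
\end{figure}

\section{Greedy Approaches}\label{sec:greedy}

We first show where the greedy strategy fails, and then prove that it succeeds in all remaining cases. Two elementary lemmas are needed for the first task.

\begin{lemma}[Feasible Vertices]\label{lem:feasible}
Let $H$ be a nonempty position of $G$.
\begin{enumerate}
\item[(i)] If $H$ has at least two vertices, then it has at least two feasible vertices. If $c$ is a cut vertex of $H$, then every component of $H-c$ contains a feasible vertex of $H$.
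\item[(ii)] Some sequence of feasible moves leads from $G$ to $H$. If every vertex outside $H$ has weight $\max w$, then all these moves are greedy.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} The leaves of a spanning tree $T$ of $H$ are feasible, and there are at least two of them. In a component of $H-c$, a vertex farthest from $c$ in $T$ is a leaf of $T$.

\textbf{(ii)} Delete the vertices outside $H$ in non-increasing order of distance from $H$. At each stage, every remaining vertex outside $H$ still has a neighbor closer to $H$, so the graph stays connected. The second assertion is immediate.
\end{proof}

\begin{lemma}[Removing Ties]\label{lem:ties}
Let $[v_1,\dots,v_n]$ be a greedy play for $w$, and put $w'(v_i)=3n^2w(v_i)+n+1-i$. Then the weights $w'$ are positive and distinct, and this play is the only greedy play for $w'$. Moreover, passing from $w$ to $w'$ preserves every strict inequality between two of the following quantities: zero, the outcome of a play, the value of a position, and $w(v)-\val(H-v)$ for a vertex $v$ feasible in a position $H$.
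\end{lemma}

\begin{proof}
The weights $w'$ keep all strict comparisons between vertices and break ties in favor of the earlier vertex. This gives the first assertion. The added terms $n+1-i$ have sum at most $n^2$. Each listed quantity is obtained from signed sums of weights by taking maxima and minima, so its new value is within $n^2$ of $3n^2$ times its old value. The old values are integers, so a positive difference becomes at least $3n^2-2n^2>0$.
\end{proof}

Hence the counterexamples below, which use ties and zero weights, can all be turned into counterexamples with distinct positive weights. No tie-breaking rule avoids them.

\subsection{Counterexamples Outside the Two Classes}

The counterexample of \citet{source} is a triangle with a pendant edge, in which the greedy move frees a heavy cut vertex. We show that the same failure can be produced in every graph that is not complete multipartite. The four-vertex subgraph used for this can also be found with the description of paw-free graphs by \citet{olariu}; we give a direct argument.

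\begin{proposition}[Failure for Even]\label{prop:even}
If $G$ is not complete multipartite, then there are weights in $\{0,1\}$ and a greedy play in which Even collects less than his optimal total. If $n$ is even, Alice loses this play.
\end{proposition}

\begin{proof}
Choose an induced $K_1+K_2$, with edge $ab$ and third vertex $x$, so that the distance from $x$ to $\{a,b\}$ is minimum. This distance is $2$, since otherwise we could replace $x$ by the next vertex on a shortest path. Let $c$ be adjacent to $x$ and to at least one of $a,b$. Then $H=G[\{x,c,a,b\}]$ is a position with cut vertex $c$. Give weight $0$ to $x,a,b$, which we call the \emph{zeros}, and weight $1$ to all other vertices.

By Lemma~\ref{lem:feasible}(ii), greedy moves lead from $G$ to $H$, where it is Even's turn. The continuation $[x,c,a,b]$ is greedy. In this play Even takes two zeros, so his total is $\lfloor n/2\rfloor-2$. If $n$ is even, Alice gets $n/2-2$ and Bob gets $n/2-1$.

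It remains to show that Even has a strategy that takes at most one zero. He takes a vertex of weight $1$ whenever one is feasible. Otherwise at least two zeros are feasible, and he takes $a$ or $b$. In particular, he never takes a zero when at most one zero is left.

Let $X$ be the position in which he first takes a zero, and assume by symmetry that he takes $a$. If $X$ has at most two zeros, we are done. So suppose that $X$ contains $x$, $a$ and $b$. Any other vertex $u$ of $X$ is a cut vertex, and by Lemma~\ref{lem:feasible}(i) each component of $X-u$ contains a zero. Since $a$ and $b$ are adjacent, $u$ separates $x$ from $b$. It still does so in $X-a$. Odd must therefore reply with $x$ or $b$, which leaves only one zero. Thus Even collects at least $\lfloor n/2\rfloor-1$.
\end{proof}

Making Odd err requires an induced $P_4$.

\begin{proposition}[Failure for Odd]\label{prop:odd}
If $n\ge5$ and $G$ is not a cograph, then there are weights in $\{0,1,2\}$ and a greedy play in which some move of Odd is not optimal.
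\end{proposition}

\begin{proof}
Let $abcd$ be an induced path, let $z$ be a fifth vertex with a neighbor on this path, and put $H=G[\{a,b,c,d,z\}]$. Give weight $2$ to all vertices outside $H$. By Lemma~\ref{lem:feasible}(ii), it suffices to weight $H$ so that some greedy move in $H$ is not optimal. Note that Odd moves in $H$ and that $z$ is feasible. The totals below count only vertices of $H$.

\medskip
\textbf{Case 1: $z$ is adjacent to both $a$ and $d$.}
Put $w(b)=w(c)=w(z)=1$ and $w(a)=w(d)=0$. The path $azdc$ spans $H-b$, so taking $b$ is a greedy move. Even can answer with $c$, leaving the induced path $azd$. Odd must take one of its ends, and Even takes $z$. Odd's total is $1$.

If Odd starts with $z$ instead, Even must take $a$ or $d$. This makes $b$ or $c$ feasible, so Odd collects at least $2$.

\medskip
\textbf{Case 2: $z$ is adjacent to at most one of $a$ and $d$.}
Reversing the path if necessary, we may assume that $z$ is not adjacent to $a$ and is adjacent to $c$ or $d$. Put $w(b)=2$, $w(a)=w(c)=w(z)=1$ and $w(d)=0$, for a total of $5$. Now $a$ is a leaf of $H$ and $b$ is a cut vertex, so taking $a$ is a greedy move. Even can answer with $b$, because $\{c,d,z\}$ induces a connected graph. At his next turn he gets one of $c,z$. Odd's total is at most $2$.

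Suppose that Odd starts with $z$ instead. If Even takes $a$, then Odd takes $b$ and Even collects at most $1+1$. If Even takes $d$, he collects at most $0+2$. Either way Odd collects at least $3$.
\end{proof}

\subsection{Cographs}

We now solve the game on cographs. We write down a candidate $\Phi$ for the value and verify that it satisfies~\eqref{eq:val}. The verification splits the weights into levels, a standard device in the analysis of greedy algorithms on matroids (see \citealp{edmonds}).

\smallskip
\noindent\textbf{Notation.} For $Y\subseteq V$, let $\delta(Y)=1$ if $G[Y]$ has at least two components, and $\delta(Y)=0$ otherwise. Let $\beta(Y)=\delta(Y)$ if $|Y|$ is even, and $\beta(Y)=0$ if $|Y|$ is odd. For a position $H$ with $h$ vertices and an integer $t\ge1$, put
\[
L_t=\{v\in V(H): w(v)<t\},\qquad k_t=h-|L_t|.
\]
Thus $k_t$ counts the vertices of $H$ of weight at least $t$. Define
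\[
\varphi_t(H)=(k_t\bmod 2)+2(-1)^h\beta(L_t),\qquad \Phi(H)=\sum_{t\ge1}\varphi_t(H).
\]
The sum is finite, because $k_t=0$ and $\delta(L_t)=\delta(V(H))=0$ once $t$ exceeds all weights. Also $\Phi(\emptyset)=0$. For a vertex $v$ feasible in $H$, let
\[
\loss(H,v)=\Phi(H)-\bigl(w(v)-\Phi(H-v)\bigr).
\]
To prove that $\Phi=\val$, we must show that all losses are non-negative and that each nonempty position has a move of loss zero.

\subsubsection{Structural Lemmas}

The following well-known fact is the only property of cographs that we use.

\begin{lemma}[Cut Vertices]\label{lem:cut}
A connected cograph has at most one cut vertex.
\end{lemma}

\begin{proof}
Let $c$ be a cut vertex of a connected cograph $H$. If some other vertex is not adjacent to $c$, there is an induced path $cpq$. A neighbor $r$ of $c$ in a component of $H-c$ not containing $p,q$ gives an induced path $rcpq$, a contradiction. So $c$ is adjacent to all other vertices, and none of them is a cut vertex.
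\end{proof}

Call a greedy move $x$ in a position $H$ \emph{premature} if $H$ has even order and some vertex $c$ with $w(c)>w(x)$ is feasible in $H-x$. We say that $x$ \emph{frees} $c$.

\begin{lemma}[Premature Moves]\label{lem:premature}
Let $x$ be a premature move in a connected cograph $H$, and suppose that it frees $c$. Then $c$ is the unique cut vertex of $H$. Moreover, $H-\{c,x\}$ is connected, has at least two vertices, and contains no neighbor of $x$. In particular, $H$ is not complete multipartite.
\end{lemma}

\begin{proof}
As $x$ is greedy and $c$ is heavier, $c$ is a cut vertex of $H$. It is unique by Lemma~\ref{lem:cut}. A graph of even order with a cut vertex has at least four vertices. The graph $H-\{c,x\}$ is connected because $c$ is feasible in $H-x$. If it contained a neighbor of $x$, then $H-c$ would be connected. Finally, $x$ and any edge of $H-\{c,x\}$ induce $K_1+K_2$.
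\end{proof}

On a connected cograph, the \emph{cautious strategy} is the following rule. Select a greedy move $x$. If $x$ is not premature, play it. If $x$ is premature and frees $c$, play a heaviest vertex of $H-\{c,x\}$ instead. That vertex is feasible, since $c$ is the only cut vertex.

\smallskip
\noindent\textbf{Example (Figure~\ref{fig:example}).} The greedy move $\ell$ is premature, since it frees $c$. The cautious strategy takes $i_1$. When both players follow it, the play is $[i_1,\ell,c,i_2,b,i_3]$, with outcome $27-15=12$.

\subsubsection{Lemmas on the Loss of a Move}

The next identity holds in every connected graph.

\begin{lemma}[Loss Formula]\label{lem:loss}
Let $v$ be feasible in a position $H$. For $t>w(v)$, let $Y_t$ be whichever of $L_t$ and $L_t\setminus\{v\}$ has even size, and put
\[
\lambda_t=\begin{cases}\delta(Y_t)&\text{if $k_t$ is even},\\ 1-\delta(Y_t)&\text{if $k_t$ is odd}.\end{cases}
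\]
Then $\loss(H,v)=2\sum_{t>w(v)}\lambda_t\ge0$. Moreover, $\lambda_t=0$ whenever $k_t=0$.
\end{lemma}

\begin{proof}
We compute $\varphi_t(H)+\varphi_t(H-v)$ for each $t$, with $L_t$ and $k_t$ always referring to $H$.

Let $t\le w(v)$. Deleting $v$ leaves $L_t$ unchanged and lowers both $k_t$ and $h$ by one. The two terms containing $\beta$ cancel, and $\varphi_t(H)+\varphi_t(H-v)=1$. These levels contribute exactly $w(v)$ to $\Phi(H)+\Phi(H-v)$.

Let $t>w(v)$. Deleting $v$ leaves $k_t$ unchanged and removes $v$ from $L_t$. By the definition of $\beta$,
\[
\beta(L_t)-\beta(L_t\setminus\{v\})=(-1)^{|L_t|}\delta(Y_t).
\]
Since $h+|L_t|$ has the same parity as $k_t$, we obtain
\[
\varphi_t(H)+\varphi_t(H-v)=2(k_t\bmod2)+2(-1)^{k_t}\delta(Y_t)=2\lambda_t.
\]
Summing over $t$ gives the formula. If $k_t=0$, then $Y_t$ is $V(H)$ or $V(H-v)$. Both $H$ and $H-v$ are positions, so $\lambda_t=\delta(Y_t)=0$.
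\end{proof}

\begin{lemma}[Moves of Loss Zero]\label{lem:zero}
Let $x$ be a greedy move in a connected cograph $H$.
\begin{enumerate}
\item[(i)] If $x$ is not premature, then $\loss(H,x)=0$.
\item[(ii)] If $x$ is premature and frees $c$, then $\loss(H,x)=2(w(c)-w(x))$, and $\loss(H,y)=0$ for every heaviest vertex $y$ of $H-\{c,x\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:loss} to $x$. If no vertex is heavier than $x$, then $x$ is not premature and $k_t=0$ for all $t>w(x)$, so the loss is zero. Otherwise, by Lemma~\ref{lem:cut}, exactly one vertex $c$ is heavier than $x$, and it is the cut vertex. Only the levels $w(x)<t\le w(c)$ can contribute. At these levels, $k_t=1$ and $L_t=V(H)\setminus\{c\}$.

If $h$ is odd, then $Y_t=L_t$ induces a disconnected graph, so $\lambda_t=0$. If $h$ is even, then $Y_t=V(H)\setminus\{c,x\}$. In this case $\lambda_t=1$ exactly when $H-\{c,x\}$ is connected, that is, exactly when $x$ is premature. This proves (i) and the first part of (ii).

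Now let $x$ be premature, so that $h$ is even, and apply Lemma~\ref{lem:loss} to $y$. For $t>w(y)$, the set of vertices of weight at least $t$ is $\emptyset$, $\{c\}$ or $\{c,x\}$. In the first case $\lambda_t=0$. For the other two we use Lemma~\ref{lem:premature}.

If the set is $\{c\}$, then $k_t=1$ and $Y_t=V(H)\setminus\{c,y\}$. This set has at least two vertices and $x$ is isolated in it. Hence $\lambda_t=1-\delta(Y_t)=0$.

If the set is $\{c,x\}$, then $k_t=2$ and $Y_t=V(H)\setminus\{c,x\}$ induces a connected graph. Hence $\lambda_t=\delta(Y_t)=0$.
\end{proof}

\noindent\textbf{Example (Figure~\ref{fig:example}).} For the move $\ell$, the levels $11$ and $12$ have $k_t=1$ and the connected set $Y_t=\{b,i_1,i_2,i_3\}$. The loss is $4$. For the move $i_1$, the levels $9$ and $10$ have $k_t=2$ and the same connected set. The levels $11$ and $12$ have $k_t=1$ and the disconnected set $\{\ell,b,i_2,i_3\}$. The loss is $0$.

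\subsubsection{Main Theorems}

\begin{theorem}[Solution on Cographs]\label{thm:value}
Let $G$ be a connected cograph. List its vertices as $u_1,\dots,u_n$ with weights $w_1\le\dots\le w_n$, breaking ties arbitrarily. Let $J$ be the set of even $j$ with $2\le j<n$ for which $G[\{u_1,\dots,u_j\}]$ is disconnected. Then
\begin{equation}\label{eq:formula}
\val(G)=\sum_{j=1}^n(-1)^{n-j}w_j+2(-1)^n\sum_{j\in J}(w_{j+1}-w_j).
\end{equation}
In every position, each move of the cautious strategy is optimal, and a greedy move is optimal if and only if it is not premature.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:loss} and~\ref{lem:zero}, the minimum loss in each nonempty position $H$ is zero. In other words,
\[
\Phi(H)=\max\{\,w(v)-\Phi(H-v): v\text{ is feasible in }H\,\}.
\]
Since $\Phi(\emptyset)=0$, induction on the order of $H$ and~\eqref{eq:val} give $\Phi(H)=\val(H)$ for all positions. The optimal moves are therefore those of loss zero, and the assertions about moves follow from Lemma~\ref{lem:zero}.

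To evaluate $\Phi(G)$, put $w_0=0$. For $0\le j<n$ and $w_j<t\le w_{j+1}$, we have $L_t=\{u_1,\dots,u_j\}$ and $k_t=n-j$. Hence
\[
\Phi(G)=\sum_{\substack{0\le j<n\\ n-j\text{ odd}}}(w_{j+1}-w_j)+2(-1)^n\sum_{j\in J}(w_{j+1}-w_j).
\]
The first sum equals $w_n-w_{n-1}+w_{n-2}-\cdots$, which gives~\eqref{eq:formula}.
\end{proof}

The first sum in~\eqref{eq:formula} is the value of the complete graph with the same weights, so the second term accounts for the whole effect of the connectivity rule. For even $n$, both terms are non-negative, and so $\val(G)\ge0$.

The formula can be evaluated with $O(n\log n+|E|)$ operations. Sort the vertices, insert them one at a time, and maintain the components by relabeling the smaller one at each merge.

\smallskip
\noindent\textbf{Example (Figure~\ref{fig:example}).} The sorted list is $i_3,i_2,b,i_1,\ell,c$, and $J=\{2\}$. Therefore $\val(G)=(12-10+8-7+4-1)+2(7-4)=12$.

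\smallskip
We can now characterize the graphs on which the greedy strategy is optimal. Several requirements of apparently different strength turn out to be equivalent.

\begin{theorem}[Optimality of the Greedy Strategy]\label{thm:main}
For a connected graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is complete multipartite.
\item[(b)] For every $w$, every greedy move in every position is optimal.
\item[(c)] The greedy strategy is optimal on $G$.
\item[(d)] For every $w$, every greedy play has outcome $\val(G)$.
\item[(e)] For every $w$, Even collects at least his optimal total in every play in which his moves are greedy.
\end{enumerate}
If $n$ is even, they are also equivalent to the following.
\begin{enumerate}
\item[(f)] For every $w$, Alice collects at least half of the total weight in every play in which her moves are greedy.
\end{enumerate}
\end{theorem}

\begin{proof}
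Assume (a). Every nonempty position is then a complete multipartite graph, and hence a cograph. By Lemma~\ref{lem:premature} no move is premature, so Theorem~\ref{thm:value} gives (b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) and (b)$\Rightarrow$(e) follow from the definitions. By Proposition~\ref{prop:even}, each of (d) and (e) implies (a).

Let $n$ be even. If (a) holds, then so does (e), and $\val(G)\ge0$ by~\eqref{eq:formula}. This gives (f). Conversely, (f) implies (a) by the last assertion of Proposition~\ref{prop:even}.
\end{proof}

Cographs have a similar characterization. A \emph{comparison rule} for Even chooses a feasible vertex in each nonempty position of even order, using the weights only through the results of comparisons between pairs of them.

\begin{theorem}[Characterization of Cographs]\label{thm:cograph}
For a connected graph $G$ with at least five vertices, the following are equivalent.
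\begin{enumerate}
\item[(a)] $G$ is a cograph.
\item[(b)] For every $w$, every greedy move in every position of odd order is optimal.
\item[(c)] The greedy strategy is optimal for Odd on $G$.
\item[(d)] Even has a comparison rule whose moves are optimal for every $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Premature moves occur only in positions of even order, so (a) implies (b) by Theorem~\ref{thm:value}. Clearly (b) implies (c), and (c) implies (a) by Proposition~\ref{prop:odd}. The cautious strategy, with ties broken by a fixed ordering of $V$, is a comparison rule. So (a) implies (d).

Finally, suppose that $G$ has an induced path $abcd$. Give its vertices the weights $2,M,2,0$, in this order, where $M\in\{3,5\}$. Give weight $0$ to all other vertices. The two weight functions yield the same comparisons. In the position $abcd$, under optimal play after the first move, Even collects $4$ by starting with $a$ and collects $M$ by starting with $d$. The only optimal move is thus $a$ when $M=3$ and $d$ when $M=5$. Hence (d) fails.
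\end{proof}

For split graphs, these results answer the first two questions of \citet{source}.

\begin{corollary}\label{cor:split}
Let $G$ be a connected split graph with at least two vertices. The greedy strategy is optimal on $G$ if and only if $G=CS_{(p,q)}$ for some $p,q\ge1$. It is optimal for Odd if and only if $G$ is a threshold graph or $G=P_4$.
\end{corollary}

\begin{proof}
A split graph has no induced $4$-cycle. So a complete multipartite split graph has at most one part with two or more vertices, and is a complete split graph. Conversely, each $CS_{(p,q)}$ is complete multipartite. Theorem~\ref{thm:main} gives the first assertion.

For $n\ge5$, the second assertion is Theorem~\ref{thm:cograph}. For $n\le4$, every connected split graph other than $P_4$ is threshold. Also, Odd faces only positions with at most three vertices. These are cographs, so his greedy moves are optimal by Theorem~\ref{thm:value}.
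\end{proof}

\subsection{Arbitrary Connected Graphs}

It remains to ask how much greedy play can cost when it is not optimal. Let $n\ge2$. Let $g_A(w)$ be Alice's smallest total over all plays in which her moves are greedy, with Bob's moves unrestricted. Define $g_B(w)$ in the same way for Bob. Each of these numbers is at most the optimal total of the player concerned, and the two optimal totals add up to $w(V)$. So $w(V)-g_A(w)-g_B(w)$ is the sum of the amounts that the two players risk by committing to greedy play. Define
\[
\gamma(G)=\sup_{w\text{ not constant}}\frac{w(V)-g_A(w)-g_B(w)}{\max w-\min w}.
\]
By Theorem~\ref{thm:main}, $\gamma(G)=0$ exactly when $G$ is complete multipartite.

Let $s(G)$ be the largest number of cut vertices of a position of $G$. By Lemma~\ref{lem:cut}, and because $P_4$ has two cut vertices, $s(G)\le1$ exactly when $G$ is a cograph.

\begin{theorem}[Cost of Greedy Play]\label{thm:gap}
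Every connected graph $G$ with at least two vertices satisfies
\[
\frac{s(G)-1}{2}\le\gamma(G)\le s(G).
\]
For every $s\ge1$ there is a graph with $s(G)=\gamma(G)=s$, and a graph with $s(G)=s$ and $\gamma(G)\le s/2+1$.
\end{theorem}

\begin{proof}
Write $s=s(G)$.

\medskip
\textbf{Upper bound.} Fix $w$, a play attaining $g_A(w)$ and a play attaining $g_B(w)$. Of the $k_t$ vertices of $G$ with weight at least $t$, let Alice take $a_t$ in the first play, and let Bob take $b_t$ in the second. Then
\begin{equation}\label{eq:levels}
w(V)-g_A(w)-g_B(w)=\sum_{t\ge1}(k_t-a_t-b_t).
\end{equation}
The terms with $t\le\min w$ or $t>\max w$ vanish. It suffices to bound each of the other $\max w-\min w$ terms by $s$, and we may assume that $k_t>s$.

While more than $s$ vertices of weight at least $t$ remain, one of them is feasible, and a greedy move takes such a vertex. In the first play, this applies to Alice's $i$th move whenever $k_t-2(i-1)>s$. In the second, it applies to Bob's $i$th move whenever $k_t-(2i-1)>s$. Thus $a_t\ge\lceil(k_t-s)/2\rceil$ and $b_t\ge\lfloor(k_t-s)/2\rfloor$, which gives $k_t-a_t-b_t\le s$.

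\medskip
\textbf{Lower bound.} We may assume that $s\ge2$. Let $H$ be a position with $h$ vertices, of which $s$ are cut vertices. Take a depth-first search tree $T$ of $H$, rooted at a feasible vertex $r$. We use two standard properties of such trees \citep{tarjan}. First, since $r$ is not a cut vertex, it has exactly one child $r'$. Second, each cut vertex $c$ has a child $x_c$ such that $c$ separates $x_c$ from the parent of $c$ in $H$.

List the vertices of $T$ in postorder $v_1,\dots,v_h$, treating $x_c$ as the last child of each cut vertex $c$. Then $x_c$ comes immediately before $c$, and the list ends with $r',r$. Both
\[
\sigma=[v_1,\dots,v_h]\qquad\text{and}\qquad\sigma'=[v_h,v_1,\dots,v_{h-1}]
\]
are plays on $H$, because every move but the last deletes a leaf of what remains of $T$.

Let $c\ne r'$ be a cut vertex of $H$. In both plays, $x_c$ comes immediately before $c$, and the parent of $c$ comes after $c$. So $c$ is a cut vertex at every turn before the one at which it is taken. Among these $s-1$ or more vertices, choose a set $S$ of at least $(s-1)/2$ whose indices in $\sigma$ have the same parity. Their indices in $\sigma'$ have the opposite parity. Give weight $1$ to the vertices of $S$ and to the $m=n-h$ vertices outside $H$, and weight $0$ to the rest.

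By Lemma~\ref{lem:feasible}(ii), $m$ greedy moves lead from $G$ to $H$. Continue with $\sigma$ or with $\sigma'$. In one of the two resulting plays, Bob takes all of $S$. No vertex of $S$ is then feasible at any of Alice's turns in $H$, so all her moves are greedy. Hence $g_A(w)\le\lceil m/2\rceil$. The other play shows in the same way that $g_B(w)\le\lfloor m/2\rfloor$. As $w(V)=m+|S|$, we get $\gamma(G)\ge|S|\ge(s-1)/2$.

\medskip
\textbf{Sharpness.} Take a clique on $\{c_1,\dots,c_s,z,z'\}$ and attach a leaf $\ell_i$ to each $c_i$. Each $c_i$ is a cut vertex. The neighborhood of every other vertex is a clique, so no other vertex is a cut vertex of any position. Thus $s(G)=s$. Give weight $1$ to the $c_i$ and weight $0$ to the rest. Alice plays greedily and collects nothing in $[\ell_1,c_1,\dots,\ell_s,c_s,z,z']$. Bob plays greedily and collects nothing in $[z',\ell_1,c_1,\dots,\ell_s,c_s,z]$. So $\gamma(G)=s$.

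For the second example, return to~\eqref{eq:levels} in an arbitrary graph. Only $n-k_t$ vertices have weight below $t$, so $a_t\ge\lceil n/2\rceil-(n-k_t)$ and $b_t\ge\lfloor n/2\rfloor-(n-k_t)$. Hence $k_t-a_t-b_t\le\min\{k_t,n-k_t\}$, and $\gamma(G)\le n/2$. The path on $s+2$ vertices therefore has $s(G)=s$ and $\gamma(G)\le s/2+1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The theorem of \citet{source} for $CS_{(2,n)}$ extends to all connected complete multipartite graphs, and to no other connected graph. On connected cographs, the only greedy move that is not optimal is the one that frees a heavier vertex from a position of even order. Avoiding that move gives an optimal strategy, and the value is given by~\eqref{eq:formula}. The expectation of those authors about threshold graphs is thus correct for the player who moves last. For the other player it holds only on complete split graphs. In general, the worst-case cost of greedy play is governed by the number of cut vertices that a position can have.

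We leave three questions open. (i) Proposition~\ref{prop:odd} produces a non-optimal move of Odd, but possibly after a mistake by Even. Is there a connected graph with at least five vertices, not a cograph, on which greedy play still guarantees Odd his optimal total for all weights? (ii) Theorem~\ref{thm:value} computes the value in polynomial time when $s(G)\le1$. Is this possible for every fixed bound on $s(G)$? (iii) Is there an exact structural description of $\gamma(G)$?

\end{document}
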